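\documentclass{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\cqa}[1]{\mathsf{CERTAINTY}(#1)}
\newcommand{\FO}{\ensuremath{\mathbf{FO}}}
\newcommand{\NL}{\ensuremath{\mathbf{NL}}}
\newcommand{\PTIME}{\ensuremath{\mathbf{PTIME}}}
\newcommand{\coNP}{\ensuremath{\mathbf{coNP}}}
\newcommand{\LFP}{\ensuremath{\mathbf{LFP}}}
\newcommand{\cex}{\mathsf{C}_{\mathsf{ex}}}
\newcommand{\val}{\mathsf{val}}

\title{A Tetrachotomy in Consistent Query Answering\\ for Simple Primary Keys on Regular Tree Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
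\maketitle

\begin{abstract}
We classify the data complexity of consistent query answering under simple (one-attribute) primary keys for \emph{regular tree queries}. These are the Boolean queries given by a regular, possibly infinite, union of rooted tree queries. Self-joins and constants at the leaves are allowed, and each variable is the key of at most one atom. The class contains all Boolean one-way regular path queries. We prove that for every regular tree query $Q$, the problem $\cqa{Q}$ is in \FO, \NL-complete, \PTIME-complete, or \coNP-complete. The case that applies is decidable, in polynomial time if $Q$ is a finite constant-free union. For a single rooted tree query, this determines the complexity of the case that Koutris, Ouyang, and Wijsen placed between \NL-hard and \LFP. The proof orders trees by the contexts in which they make the query true. Either two trees are incomparable and the problem is \coNP-complete, or the problem is a fixpoint computation over finite chains, whose complexity is determined by two kinds of finite gadget.
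\end{abstract}

\section{Introduction}

Data merged from several sources often violates its primary keys. A \emph{repair} of such a database keeps exactly one fact from each group of facts that share a relation name and a key. \emph{Consistent query answering} (CQA)~\cite{ABC} accepts an answer only if it holds in all repairs. For a fixed Boolean query $Q$, this gives the following problem.

\begin{itemize}
\item[] \textbf{PROBLEM} $\cqa{Q}$
\item[] \textbf{Input}: A database instance $\db$, possibly violating its primary keys.
\item[] \textbf{Question}: Is $Q$ true in all repairs of $\db$?
\end{itemize}

For self-join-free conjunctive queries, the problem is in \FO, $\mathbf{L}$-complete, or \coNP-complete~\cite{KW}. Self-joins bring other complexities, already for queries shaped like a path or a rooted tree.

\begin{theorem}[\cite{KOWpath,KOWtree}]\label{thm:known}
For every path query $q$, $\cqa{q}$ is in \FO, \NL-complete, \PTIME-complete, or \coNP-complete. For every rooted tree query $q$, it is in \FO, or \NL-hard and in \LFP, or \coNP-complete.
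\end{theorem}

Here \LFP\ is least fixpoint logic. The middle case for trees leaves open whether linear recursion suffices to compute consistent answers, and whether branching produces complexities strictly between \NL\ and \PTIME. Moreover, both classifications analyze how a single query overlaps with itself, so they do not apply to unions or to recursive queries.

We settle the middle case, and we do so in the presence of both union and recursion. A \emph{regular tree query} is a set of rooted tree queries accepted by a finite tree automaton. It is true if one of its members is true. For instance, over binary relations, a word $R_1\cdots R_k$ stands for the path query
\[
\exists x_1\cdots\exists x_{k+1}\,\bigl(R_1(\underline{x_1},x_2)\land\dots\land R_k(\underline{x_k},x_{k+1})\bigr).
\]
A regular language of nonempty words then gives a Boolean regular path query.

\begin{theorem}\label{thm:main}
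Let all primary keys be simple. For every regular tree query $Q$, $\cqa{Q}$ is in \FO, \NL-complete, \PTIME-complete, or \coNP-complete. The case that applies can be computed from an automaton for $Q$. It can be computed in polynomial time if $Q$ is a finite list of constant-free rooted tree queries.
\end{theorem}

The four cases are realized by $RR$, $AR^*B$, $A(R+S)^*B$, and $A(RR)^*B$, respectively. The upper bounds in the first three cases are rewritings into first-order logic, linear Datalog with stratified negation, and \LFP. Theorem~\ref{thm:criteria} gives the criteria.

Without constants, the classification extends further. A conjunctive query is \emph{Berge-acyclic} if the incidence graph between its variables and atoms is a forest.

\begin{theorem}\label{thm:ext}
Let all primary keys be simple. The same tetrachotomy holds, and is decidable, for
\begin{enumerate}
\item all combinations by $\land$ and $\lor$ of constant-free regular tree queries; and
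\item all constant-free Berge-acyclic Boolean conjunctive queries in which no atom repeats a variable and no two atoms have the same key variable.
\end{enumerate}
\end{theorem}

We keep the syntactic restrictions of~\cite{KOWtree} on each tree. In particular, the root is existentially quantified, and no variable is the key of two atoms. Section~\ref{sec:open} discusses these limits.

\section{Related Work}

The closest work is that of Koutris, Ouyang, and Wijsen~\cite{KOWpath,KOWtree}. Our tractability condition is their condition $\mathsf{C}_2$ for trees, stated for a set of queries. Our \coNP-hardness proof adapts their reduction from monotone satisfiability, and the repair in Lemma~\ref{lem:fix} plays the role of their frugal repair. The additions here are the algebra of values, the criterion that separates \NL\ from \PTIME\ on trees, and the treatment of regular unions.

Figueira et al.~\cite{FPSS} give one fixpoint algorithm for all tractable self-join-free queries and path queries. Padmanabha, Segoufin, and Sirangelo~\cite{PSS} prove a dichotomy for two-atom queries, and Hannula~\cite{H} studies combined complexity without self-joins. Fontaine~\cite{F} shows that a dichotomy for arbitrary unions of conjunctive queries would imply the dichotomy for conservative constraint satisfaction. Barcel\'o and Fontaine~\cite{BF} study CQA on graph databases under path constraints instead of keys.

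Three ideas come from outside CQA. Ordering objects by the contexts that accept them is the syntactic order of language theory~\cite{Pin}. The link between totally ordered residuals and memoryless strategies is known for safety games~\cite{CFH}, and a repair is much like a memoryless strategy. Finally, Lutz and Sabellek~\cite{LS} separate $\mathbf{AC}^0$, \NL, and \PTIME\ for queries mediated by $\mathcal{EL}$ ontologies through the depth and branching of minimal witnesses. Section~\ref{sec:upper} follows that plan, with witnesses that certify that the query can be \emph{avoided}.

\section{Preliminaries}

\textbf{Instances, blocks, and repairs.}
We fix a finite schema. Every relation name $R$ has arity $n_R+1$ for some $n_R\geq0$, and its first position is the primary key. An \emph{instance} is a finite set of facts. A \emph{block} $R(\underline d,*)$ is the set of all its $R$-facts with key $d$, provided that this set is nonempty. An instance is \emph{consistent} if all blocks are singletons. A \emph{repair} selects one fact from each block.

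\smallskip\noindent
\textbf{Regular tree queries.}
Fix a finite set $K$ of constants. A \emph{pattern} with \emph{head} $R$ is a finite expression $R(s_1,\dots,s_{n_R})$, where each $s_i$ is a pattern, a constant in $K$, or $\bot$. Give a fresh variable to every occurrence of $\bot$ or of a relation name. An occurrence of $R$ with variable $x$ yields the atom $R(\underline x,y_1,\dots,y_{n_R})$, where $y_i$ is the variable or constant of its $i$th child. The existentially closed conjunctions obtained in this way are the rooted tree queries of~\cite{KOWtree}. A \emph{regular tree query} $Q$ is the set of patterns accepted by a finite bottom-up tree automaton, read as their disjunction.

We assume that $Q$ contains no pattern $R(\bot,\dots,\bot)$. If it does, every instance with an $R$-fact is a ``yes''-instance. We can then test for $R$-facts, and discard $R$ together with all patterns that mention it.

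\smallskip\noindent
\textbf{Terms and contexts.}
In an instance, one constant can be a key in several relations. Terms generalize patterns accordingly. A \emph{term} with head $R$, or \emph{$R$-term}, is a possibly infinite tree $R(N_1,\dots,N_{n_R})$. Each $N_i$ is a \emph{node}: a set of terms with pairwise distinct heads, optionally labeled by a constant in $K$. We view a pattern as a term by reading $\bot$ as an empty unlabeled node, $c$ as an empty node labeled $c$, and a subpattern $s$ as the unlabeled node $\{s\}$.

We write $t\sqsubseteq t'$ if $t$ results from $t'$ by deleting subterms and labels. A term is \emph{unsafe} if it has a subterm $u$, possibly itself, with $s\sqsubseteq u$ for some $s\in Q$. Otherwise it is \emph{safe}. If $t\sqsubseteq t'$ and $t$ is unsafe, then so is $t'$. A \emph{context} $C$ is a term with one subterm replaced by a hole, and $C[t]$ fills the hole with a term of the same head. The \emph{empty} context consists of the hole alone.

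In a consistent instance, the \emph{unfolding} of a fact $R(\underline d,d_1,\dots,d_n)$ is the term $R(N_{d_1},\dots,N_{d_n})$. Here $N_a$ contains the unfoldings of all facts with key $a$, and is labeled $a$ if $a\in K$. The instance falsifies $Q$ if and only if all its unfoldings are safe.

\smallskip\noindent
\textbf{Types.}
The \emph{type} of a term $t$ is the set of states that the automaton can reach on patterns $s\sqsubseteq t$, together with a flag if $t$ is unsafe. There are finitely many types. Replacing disjoint subterms by terms of the same head and type preserves the type. The type of a term is a computable monotone function of the types of its immediate subterms. Since patterns are finite, the types of the unfoldings in a consistent instance are the least solution of the resulting equations. Thus $Q$ can be evaluated in polynomial time, and $\cqa{Q}$ is in \coNP.

\smallskip\noindent
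\textbf{Environments.}
All occurrences of a constant $c\in K$ lead to the same facts, which we record separately. An \emph{environment} is the tuple $e=(N_c)_{c\in K}$ of nodes arising from some consistent instance that falsifies $Q$. An \emph{$e$-term} is a term in which every node labeled $c$ equals $N_c$. The terms in $N_c$ are themselves safe $e$-terms. An \emph{$e$-context} is obtained from an $e$-term by making a hole that is not inside a labeled node.

If $K=\emptyset$, there is one environment, and every term is an $e$-term. The reader may wish to keep this case in mind.

\section{The Complexity Classification}\label{sec:class}

Tractability is governed by the following \emph{exchange condition}.
\begin{itemize}
\item $\cex$: whenever $P[s]$ and $P'[s']$ are patterns in $Q$, and the subpatterns $s$ and $s'$ have the same head, at least one of $P[s']$ and $P'[s]$ is unsafe.
\end{itemize}
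The requirement is automatic if $P$ or $P'$ is empty, or if $s$ and $s'$ are comparable under $\sqsubseteq$.

\begin{definition}[Relation $\preceq_e$]
For $e$-terms $t,t'$ with the same head, $t\preceq_e t'$ means that for every $e$-context $C$, if $C[t]$ is unsafe, then $C[t']$ is unsafe.
\end{definition}

\begin{lemma}\label{lem:total}
If $Q$ satisfies $\cex$, then for every environment $e$ and relation name $R$, the relation $\preceq_e$ is a total preorder on the $e$-terms with head $R$, and it has finitely many classes.
\end{lemma}
\begin{proof}
The relation is a preorder, and terms of the same type are equivalent. Suppose that $C[t]$ and $C'[t']$ are unsafe, while $C[t']$ and $C'[t]$ are safe. Then $t$ is safe. An occurrence of a member of $Q$ in $C[t]$ therefore starts outside $t$. It must enter $t$, since otherwise it would also occur in $C[t']$. So this member has the form $P[s]$, where $P$ occurs in $C$ around the hole and $s\sqsubseteq t$. In the same way, $C'[t']$ gives $P'[s']\in Q$ with $s'\sqsubseteq t'$. Now $P[s']$ occurs in $C[t']$, and $P'[s]$ occurs in $C'[t]$. Both are thus safe, contradicting $\cex$.
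\end{proof}

Assume $\cex$ and fix $e$. The \emph{value} of an $e$-term is its class under $\preceq_e$. Unsafe terms have the greatest value, written $\top$, and the empty context separates them from safe terms. The values of safe $R$-terms form a finite chain $V_R$, whose order we write as $\leq$. This chain is nonempty because $R(\bot,\dots,\bot)$ is safe. Note that $t\sqsubseteq t'$ implies $t\preceq_e t'$.

\begin{definition}[Shapes and operations]
A \emph{shape} $\sigma$ for $R$ assigns to each position $i\in\{1,\dots,n_R\}$ either a constant in $K$ or a set of relation names. Its \emph{slots} are the pairs $(i,S)$ with $S$ in the set assigned to $i$. Given an $e$-term with head $S$ for each slot $(i,S)$, let $\sigma(t_1,\dots,t_k)$ be the $R$-term whose $i$th node is $N_c$ if $i$ is assigned $c$, and is otherwise the unlabeled node holding the terms for the slots $(i,\cdot)$.

By changing one argument at a time, we see that $\sigma$ preserves $\preceq_e$. It therefore induces a monotone function $[\sigma]$ on values, which returns $\top$ if an argument is $\top$. The \emph{truncated operation} is
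\[
\hat\sigma(x_1,\dots,x_k)=\min\bigl([\sigma](x_1,\dots,x_k),\ \max V_R\bigr).
\]
\end{definition}

Call two environments \emph{equivalent} if, for each $c\in K$, their nodes for $c$ contain terms with the same heads and types.

\begin{lemma}\label{lem:finite}
Assume $\cex$.
\begin{enumerate}
\item Every $e$-term has the same type as a term built by finitely many applications of shapes.
\item There are finitely many environments up to equivalence. Equivalent environments have isomorphic chains and operations, and give corresponding values to the terms in their nodes $N_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A type is witnessed by finitely many finite patterns. Choose a depth below all of them, and empty the unlabeled nodes at that depth that are not inside a labeled node.

(2) There are finitely many types. Exchanging the outermost labeled nodes translates between the terms and contexts of two equivalent environments. This translation preserves types and commutes with shapes, and values depend only on heads and types.
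\end{proof}

An \emph{expression} is a finite tree built from truncated operations, variables, and elements of the chains $V_R$, where a slot $(i,S)$ takes an argument in $V_S$.

\begin{definition}[Wires and gates]
Let $a<b$ in some chain $V_R$.
\begin{itemize}
\item A \emph{wire} for $(a,b)$ is an expression $w(x)$ with at least one operation and exactly one occurrence of $x$, such that $w(a)=a$ and $w(b)\geq b$.
\item A \emph{gate} for $(a,b)$ is an expression $g(x,y)$ with exactly one occurrence of each variable, such that $g(a,a)=a$, $g(b,a)\geq b$, and $g(a,b)\geq b$.
\end{itemize}
We say that $Q$ has a wire, or a gate, if one exists for some environment.
\end{definition}

Every gate $g$ gives the wire $g(x,a)$, so the four cases below are exhaustive and disjoint.

\begin{theorem}[Tetrachotomy Theorem]\label{thm:criteria}
For every regular tree query $Q$ over simple primary keys, $\cqa{Q}$ is
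\begin{itemize}
\item in \FO\ if $Q$ satisfies $\cex$ and has no wire;
\item \NL-complete if $Q$ satisfies $\cex$ and has a wire but no gate;
\item \PTIME-complete if $Q$ satisfies $\cex$ and has a gate; and
\item \coNP-complete if $Q$ violates $\cex$.
\end{itemize}
\end{theorem}

\begin{example}
The query $A(RR)^*B$ violates $\cex$. It contains $A\cdot RRB$ and $AR\cdot RB$, but $A\cdot RB$ and $AR\cdot RRB$ are safe.

The queries $RR$, $AR^*B$, and $A(R+S)^*B$ satisfy $\cex$. For $RR$, the chain $V_R$ is a singleton, so there is no wire. For $AR^*B$, we have $V_R=\{0<1\}$, where $1$ means that the term starts with a path in $R^+B$. Every operation is constant or returns its argument in $V_R$, so there is a wire but no gate. For $A(R+S)^*B$, a node can hold both an $R$-term and an $S$-term. The corresponding operation is a disjunction, which gives a gate.
\end{example}

\begin{example}
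Let $A$ be unary, $Y$ binary, and $R$ ternary. Both of the following rooted tree queries satisfy $\cex$ and fall in the middle case of Theorem~\ref{thm:known}.

For $q_1=R(R(A,A),R(A,A))$, we have $V_R=\{0<1\}$, where $1$ is the value of $R(A,A)$. The nonconstant truncated operations are conjunctions. Hence $\cqa{q_1}$ is \NL-complete.

Let $s_1=R(\bot,Y(\bot))$, $s_2=R(\bot,Y(s_1))$, and $q_2=R(s_2,A)$. Then $V_R=\{0<1<2\}$, where $s_i$ has value $i$. Read with truncated operations,
\[
g(x,y)=R\bigl(\{x\},\ \{A,\ Y(\{R(\{y\},\{A\})\})\}\bigr)
\]
is a gate for $(1,2)$. Hence $\cqa{q_2}$ is \PTIME-complete.
\end{example}

Section~\ref{sec:fix} reduces $\cqa{Q}$ to a fixpoint computation on values. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds of Theorem~\ref{thm:criteria}, and Section~\ref{sec:ext} proves Theorem~\ref{thm:ext}. Appendix~\ref{app} shows how to decide the criteria, which completes the proof of Theorem~\ref{thm:main}.

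\section{A Fixpoint Algorithm}\label{sec:fix}

Assume $\cex$, and fix an environment $e$ and an instance $\db$. A fact $f=R(\underline d,d_1,\dots,d_n)$ of $\db$ has a shape $\sigma_f$. Position $i$ is assigned $d_i$ if $d_i\in K$. Otherwise it is assigned the set of names $S$ for which $\db$ has a block $S(\underline{d_i},*)$. Each slot thus refers to a block, and we call these the \emph{slot blocks} of $f$.

A \emph{labeling} $\lambda$ gives every $R$-block a value in $V_R$. We write $\lambda(f)$ for the tuple of labels of the slot blocks of $f$. Define a monotone operator on labelings by
\[
F(\lambda)(B)=\min_{f\in B}\hat\sigma_f(\lambda(f)).
\]
Let $\mu_0$ be the least labeling and $\mu_{h+1}=F(\mu_h)$. This sequence increases, and reaches the least fixpoint $\mu$ after $O(|\db|)$ steps. We say that $e$ \emph{succeeds} on $\db$ if
\begin{enumerate}
\item[(S1)] every block contains a fact $f$ with $[\sigma_f](\mu(f))\neq\top$; and
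\item[(S2)] for every block $B=S(\underline c,*)$ with $c\in K$, the node $N_c$ contains an $S$-term of value at least $\mu(B)$.
\end{enumerate}
By Lemma~\ref{lem:finite}, success depends only on the equivalence class of $e$.

\begin{lemma}\label{lem:fix}
Let $Q$ satisfy $\cex$. Some repair of $\db$ falsifies $Q$ if and only if some environment succeeds on $\db$.
\end{lemma}
\begin{proof}
\framebox{$\implies$} Let $\rep$ be a falsifying repair and $e$ its environment. All unfoldings in $\rep$ are safe $e$-terms. Let $\nu(B)$ be the value of the unfolding of the fact $f$ that $\rep$ selects from $B$. Then $\nu(B)=[\sigma_f](\nu(f))$. Hence $F(\nu)\leq\nu$, and so $\mu\leq\nu$. Both (S1) and (S2) follow.

\framebox{$\impliedby$} Let $e$ succeed. Form a repair $\rep$ by selecting from each block $B$ a fact $f$ that minimizes $[\sigma_f](\mu(f))$. By (S1), this minimum equals $\mu(B)$.

For a pattern $s$, let $s^e$ be the $e$-term obtained by replacing each leaf $c\in K$ with $N_c$. We show by induction on $s$ that
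\begin{quote}
if $s\sqsubseteq u$, where $u$ is the unfolding in $\rep$ of the fact $f$ selected from $B$, then $s^e$ has value at most $\mu(B)$.
\end{quote}
Write $s=R(s_1,\dots,s_n)$ and $f=R(\underline d,d_1,\dots,d_n)$. Let $t$ be the result of applying $\sigma_f$ to terms that represent the values $\mu(f)$. Then $t$ has value $\mu(B)$.

Suppose that $s_i$ is a pattern with head $S$. The block $B_i=S(\underline{d_i},*)$ then exists, and by induction $s_i^e$ has value at most $\mu(B_i)$. The $i$th node of $t$ contains an $S$-term $t_i$ of value at least $\mu(B_i)$. This holds by the choice of $t$ if $d_i\notin K$, and by (S2) if $d_i\in K$. Replace every such $s_i^e$ in $s^e$ by $t_i$, and call the result $t'$. Then $s^e\preceq_e t'\sqsubseteq t$, which proves the claim.

If $s\in Q$, then $s^e$ has value $\top$. By the claim, no member of $Q$ holds in $\rep$.
\end{proof}

\section{Complexity Upper Bounds}\label{sec:upper}

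We keep the notation of Section~\ref{sec:fix}. The main step is to show that, without wires or gates, upper bounds on $\mu$ have certificates of a simple form.

\begin{definition}[Certificates]
An \emph{$h$-certificate} for an $R$-block $B$ is one of the following expressions:
\begin{itemize}
\item the value $\max V_R$, called a \emph{cut};
\item the value $\min V_R$, if $h=0$;
\item $\hat\sigma_f(\gamma_1,\dots,\gamma_k)$, if $h>0$, where $f\in B$ and the $\gamma_j$ are $(h-1)$-certificates for the slot blocks of $f$.
\end{itemize}
Its \emph{skeleton} is the tree formed by the vertices that are not cuts.
\end{definition}

By induction on $h$, the least value of an $h$-certificate for $B$ is $\mu_h(B)$.

We measure branching by the Strahler number, in the following form. The empty tree has \emph{rank} $0$. A nonempty tree has rank at most $k\geq1$ if it has a path starting at the root such that all subtrees hanging off this path have rank at most $k-1$. Let $m$ be the number of triples $(R,a,b)$ with $a<b$ in $V_R$.

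\begin{lemma}[Pruning Lemma]\label{lem:prune}
Among the $h$-certificates for $B$ of value $\mu_h(B)$, take one with a smallest skeleton.
\begin{enumerate}
\item If $Q$ has no wire, every downward path in the skeleton has at most $m$ vertices.
\item If $Q$ has no gate, the skeleton has rank at most $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ be a vertex of the skeleton, with value $a_u\in V_R$. By minimality, replacing $u$ with a cut strictly increases the value at the root. Let $b_u$ be the least element of $V_R$ whose substitution for $u$ strictly increases that value. Then $a_u<b_u$. Give $u$ the color $(R,a_u,b_u)$.

Let $u'$ be a descendant of $u$ in the skeleton. Substituting $b_{u'}$ for $u'$ increases the value at the root, and does so through $u$. It therefore raises the value at $u$ to at least $b_u$.

Consequently, if a proper descendant has the same color as $u$, then replacing it by a variable turns the expression at $u$ into a wire. This proves~(1). If two incomparable descendants have the same color as $u$, then replacing them by two variables gives a gate.

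For (2), we show by induction on $k$ that a subtree using at most $k$ colors has rank at most $k$. As there is no gate, the vertices that share the color of its root lie on one path from that root. The subtrees hanging off this path use at most $k-1$ colors.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $Q$ satisfy $\cex$.
\begin{enumerate}
\item $\cqa{Q}$ is in \LFP, and hence in \PTIME.
\item If $Q$ has no wire, then $\cqa{Q}$ is in \FO.
\item If $Q$ has no gate, then $\cqa{Q}$ is expressible in linear Datalog with stratified negation, and is in \NL.
\end{enumerate}
\end{proposition}
\begin{proof}
Only finitely many environments need to be tried in Lemma~\ref{lem:fix}. The shape of a fact is first-order definable, and (S1) and (S2) are first-order in $\db$ and $\mu$. It thus suffices to define $\mu$ for a fixed environment.

(1) The operator $F$ is a positive first-order induction on the unary relations $\{d:\mu(R(\underline d,*))\geq v\}$, for $v\in V_R$.

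(2) Let $\lambda$ be the greatest labeling, so that $\mu\leq F^m(\lambda)$. Choose $h\geq m$ with $\mu_h=\mu$, and take the certificate for $B$ given by Lemma~\ref{lem:prune}. Its skeleton lies at depths less than $m$, so it consists only of operations. Its value $\mu(B)$ is therefore at least $F^m(\lambda)(B)$. Hence $\mu=F^m(\lambda)$, which is first-order definable.

(3) A \emph{claim} is a pair $(B,v)$, where $B$ is an $R$-block and $v\in V_R$. It is \emph{true} if $\mu(B)\leq v$. A \emph{justification} of it consists of a fact $f\in B$ and values $x_1,\dots,x_\ell$ with $\hat\sigma_f(x_1,\dots,x_\ell)\leq v$. Its \emph{premises} are the claims $(B_j,x_j)$, one for each slot, where $B_j$ is the slot block.

Let $A_0$ be the set of claims $(B,\max V_R)$. For $k\geq1$, define a graph $G_k$ whose vertices are the claims and one extra vertex $\ast$ with a self-loop.
\begin{itemize}
\item A claim has an edge to $\ast$ if it is in $A_0$, or has a justification with all premises in $A_{k-1}$.
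\item A claim has an edge to the $j$th premise of one of its justifications if the premises for all other slots are in $A_{k-1}$.
\end{itemize}
Let $A_k$ be the set of claims from which an infinite path starts in $G_k$. We show that $A_m$ is the set of true claims.

The claims in $A_0$ are true. Assume that those in $A_{k-1}$ are true. Every claim in $A_k\setminus A_0$ has a justification with premises in $A_{k-1}\cup A_k$. Induction on $h$ then gives $\mu_h(B)\leq v$ for all $(B,v)\in A_k$. So the claims in $A_k$ are true.

Conversely, let $A'_k$ contain $(B,v)$ if, for infinitely many $h$, the block $B$ has an $h$-certificate of value at most $v$ whose skeleton has rank at most $k$. By Lemma~\ref{lem:prune}, every true claim is in $A'_m$. We prove $A'_k\subseteq A_k$ by induction, starting from $A'_0=A_0$.

Take a claim in $A'_k\setminus A_0$. For infinitely many $h$, its certificates use the same fact at the root and the same argument values. We may also require that the paths witnessing their rank all continue through the same slot, or all end at the root. This gives a justification whose premise for that slot, if any, is in $A'_k$, and whose other premises are in $A'_{k-1}\subseteq A_{k-1}$. Thus every claim in $A'_k$ has an edge into $A'_k\cup\{\ast\}$, and so starts an infinite path.

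Finally, $G_k$ is first-order definable from $\db$ and $A_{k-1}$, and $A_k$ consists of the claims that can reach a cycle. Hence $A_m$ is defined by a fixed number of nested transitive closures and first-order operations. This is a linear Datalog program with stratified negation. Such definitions can be evaluated in \NL, because \NL\ is closed under complement~\cite{I}.
\end{proof}

\section{Complexity Lower Bounds}\label{sec:lower}

\begin{lemma}\label{lem:conp}
If $Q$ violates $\cex$, then $\cqa{Q}$ is \coNP-hard.
\end{lemma}
\begin{proof}
Let $P[s],P'[s']\in Q$ be such that $P[s']$ and $P'[s]$ are safe. Then $s$ and $s'$ are safe, so $P$ and $P'$ are nonempty. We reduce from satisfiability of CNF formulas in which every clause is entirely positive or entirely negative, which is $\mathbf{NP}$-complete~\cite{GJ}. In the copies below, the constants in $K$ are kept, and all other constants are fresh unless specified.
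\begin{itemize}
\item For every propositional variable $z$, add a copy of $s$ and a copy of $s'$, both with root key $z$.
\item For every positive clause, add one copy of $P$. Its fact directly above the hole appears once for each variable $z$ of the clause, with $z$ at the position of the hole and all other positions unchanged.
\item For every negative clause, do the same with $P'$.
\end{itemize}
A repair chooses $s$ or $s'$ at each variable, and chooses one variable in each clause. Read the choice of $s'$ as true. A positive clause unfolds to $P[s']$ if its chosen variable is true, and to $P[s]$ otherwise. A negative clause unfolds to $P'[s]$ if its chosen variable is false, and to $P'[s']$ otherwise. Every other unfolding is a subterm of the unfolding of a clause, of $s$, or of $s'$. So the repair falsifies $Q$ exactly when every clause chooses a satisfied literal. Such a repair exists if and only if the formula is satisfiable.
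\end{proof}

For the other lower bounds, assume $\cex$. Fix an environment $e$ and a consistent falsifying instance $E$ from which it arises. An \emph{extension} of $E$ is an instance $E\cup D$ such that
\begin{itemize}
\item no key in $D$ belongs to $K$;
\item every constant shared by $D$ and $E$ belongs to $K$; and
\item the graph from keys to non-key values in $D$ is acyclic.
\end{itemize}
For the blocks of $D$, define recursively, and without truncation,
\[
\val(B)=\min_{f\in B}\,[\sigma_f](\val(f)).
\]

\begin{lemma}\label{lem:val}
An extension is a ``yes''-instance of $\cqa{Q}$ if and only if $\val(B)=\top$ for some block $B$ of $D$.
\end{lemma}
\begin{proof}
Every repair contains $E$, and the facts of $E$ keep their safe unfoldings. All unfoldings are therefore $e$-terms. By induction along $D$, the fact selected from $B$ unfolds to a term of value at least $\val(B)$. Equality holds everywhere in a repair that always selects a minimizing fact.
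\end{proof}

\begin{lemma}\label{lem:hard}
Let $Q$ satisfy $\cex$. If $Q$ has a wire, then $\cqa{Q}$ is \NL-hard. If $Q$ has a gate, then $\cqa{Q}$ is \PTIME-hard.
\end{lemma}
\begin{proof}
Take $e$ and $E$ for which the wire or gate exists, and let $(a,b)$ be its pair of values. We first explain how to compute with the blocks of an extension.

A \emph{copy} of a block of $D$ has a fresh key and the same non-key values, so it has the same value. Given a shape $\sigma$ and blocks $B_1,\dots,B_k$ for its slots, we can create a fact of shape $\sigma$ as follows. Put fresh constants at the non-key positions that are not assigned a constant. For each slot $(i,S)$, copy its block with the $i$th of these positions as key. The new fact contributes $[\sigma](\val(B_1),\dots,\val(B_k))$ to the minimum in its own block. Placing such facts, or copies of existing blocks, under one fresh key computes a minimum.

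By Lemma~\ref{lem:finite}, every element of $V_R$ is the value of a block in a fixed extension that has no value $\top$. To compute $\hat\sigma$, place a fact of shape $\sigma$ in one block together with a copy of a block of value $\max V_R$. Thus we can compute all expressions and minima \emph{without creating a block of value $\top$}.

Since $a<b$, some $e$-context is safe when filled with a term of value $a$, and unsafe when filled with one of value $b$. It is a finite composition of shapes whose other arguments are safe. Build it, without truncation, on top of an \emph{output block} whose value is $a$ or $b$. By Lemma~\ref{lem:val}, the result is a ``yes''-instance exactly when the output block has value $b$.

\emph{Wire.} Let $w$ be the wire. Given a directed acyclic graph with vertices $s$ and $t$, create for each vertex $v$ a block $B_v$ whose value is the minimum of
\[
b,\qquad w(\val(B_u))\ \text{ for all edges }(v,u),\qquad\text{and also } a\ \text{ if }v=t.
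\]
By induction, this value is $a$ if $v$ reaches $t$, and $b$ otherwise. With $B_s$ as output block, we obtain a reduction from non-reachability in acyclic graphs, which is \NL-hard~\cite{I}.

\emph{Gate.} Let $g$ be the gate and $w(x)=g(x,a)$. Represent false by $a$ and true by $b$. On $\{a,b\}$, the functions
\[
\min\bigl(g(x,y),b\bigr)\qquad\text{and}\qquad\min\bigl(w(x),w(y),b\bigr)
\]
are disjunction and conjunction. Creating one block for each vertex of a monotone circuit gives a reduction from the monotone circuit value problem, which is \PTIME-hard~\cite{I}.

Both reductions are local. Since $w$ and $g$ contain an operation, the block for a vertex consists of a bounded number of facts per input, and their non-key values lie in $K$ or in that vertex's own gadget. The gadget copies only the blocks of the vertex's immediate inputs. The reductions are therefore first-order.
\end{proof}

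Theorem~\ref{thm:criteria} follows from Proposition~\ref{prop:upper}, Lemmas~\ref{lem:conp} and~\ref{lem:hard}, and membership in \coNP.

\section{Extending the Tetrachotomy}\label{sec:ext}

\subsection{Conjunctions and Berge-acyclic queries}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
(1) Regular tree queries are closed under union, so we can write the query as $Q_1\land\dots\land Q_n$. The query $Q_j$ implies $Q_i$ exactly when every pattern in $Q_j$ is unsafe for $Q_i$. This is an inclusion of regular tree languages, so it is decidable. Remove conjuncts until none is implied by another.

An instance is a ``yes''-instance for the conjunction if and only if it is one for every $Q_i$. This gives the upper bounds. For the lower bounds, fix $i$. For each $j\neq i$, choose a pattern of $Q_j$ that is safe for $Q_i$, and add a disjoint copy of it to the input. Every repair now satisfies all $Q_j$ with $j\neq i$. Since patterns are connected and constant-free, the truth of $Q_i$ is unaffected. Thus $\cqa{Q_i}$ reduces to the problem for the conjunction, which therefore has the greatest complexity among its conjuncts.

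(2) Replace the query by a minimal equivalent subquery $q$, which lies in the same class. By \cite[Lemma~9.1 and Proposition~9.1]{KOWtree}, if some connected component of such a query is not a rooted tree query, then $\cqa{q}$ is \coNP-complete. Otherwise $q$ is a conjunction of rooted tree queries, and (1) applies.
\end{proof}

\subsection{Open challenges}\label{sec:open}

Our classification does not cover trees in which one variable is the key of several atoms, a case raised in~\cite{KOWtree}. Two steps of the proof need the restriction. In Lemma~\ref{lem:conp}, the contexts $P$ and $P'$ must place no further atoms on their shared key $z$. In Lemma~\ref{lem:hard}, the value $\top$ must be avoidable separately in each block.

We also do not treat composite keys, or queries whose root is a given constant. For queries with constants at the leaves, we prove that the criteria are decidable, but not that they are decidable in polynomial time.

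\section{Conclusion}

The four complexities known for path queries remain the only ones when branching, union, and recursion are added in the form of regular tree queries. The exchange condition determines tractability. Among the tractable queries, a wire rules out a first-order rewriting, and a gate rules out a linear Datalog rewriting unless $\NL=\PTIME$. Whether the same four classes suffice for all tree-shaped conjunctive queries with simple keys is not settled here.

\appendix
\section{Deciding the Conditions of Section~\ref{sec:class}}\label{app}

Call a pair $(a,b)$ with $a<b$ in one chain a \emph{signal}. For $k\in\{1,2\}$, a \emph{step} from signals $(a_1,b_1),\dots,(a_k,b_k)$ to a signal $(a,b)$ is a truncated operation with fixed values in all but $k$ slots. It must return $a$ on $(a_1,\dots,a_k)$, and at least $b$ when any one $a_i$ is replaced by $b_i$.

\begin{lemma}\label{lem:steps}
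An environment has a wire if and only if the graph of unary steps has a cycle. It has a gate if and only if there is a binary step from whose output both inputs are reachable by possibly empty paths of unary steps.
\end{lemma}
\begin{proof}
Steps compose by monotonicity, which gives a wire or a gate. Conversely, take a wire or gate for $(a,b)$. Give its root the signal $(a,b)$. Give every other vertex on a path to a variable the following pair: its value when all variables equal $a$, and the least value it takes when one variable at or below it is raised to $b$. These values differ, because each such raise changes the root. The resulting signals are connected by steps as required.
\end{proof}

\begin{lemma}
The conditions of Theorem~\ref{thm:criteria} are decidable from an automaton for $Q$.
\end{lemma}
\begin{proof}
\emph{Exchange.} Associate with a pattern its head, its type, and the set of states that the automaton can reach on it. A pattern context acts as a function on these triples. The triples and functions that occur form finite sets, which can be computed by closure under one-level extensions. They determine whether $\cex$ holds.

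\emph{Environments.} Let $E$ be a consistent falsifying instance. Cut the terms in its nodes $N_c$ at all labeled nodes and at depth $k$. Read the resulting finite trees as an instance $E_k$, in which the trees from $N_c$ have root key $c$, labeled nodes are their constants, and other nodes are fresh constants. The terms at the constants of $K$ in $E_k$ are $\sqsubseteq$ those in $E$, and agree with them up to depth $k$. Hence $E_k$ falsifies $Q$, and has an equivalent environment when $k$ is large.

Each fact in these trees determines a monotone function from the tuple of types at the constants of $K$ to its own type. The actual types at these constants, including their unsafe flags, are the least fixpoint of the functions at the roots. If a fact and a proper descendant in its tree have the same relation name and function, we can replace the subtree of the former by that of the latter. The functions at the roots do not change. Repeating this bounds the depth by a computable number. So we can enumerate representatives of all environments.

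\emph{Values.} By Lemma~\ref{lem:finite}, the types of $e$-terms can be computed by closure under shapes. The functions that $e$-contexts induce on types can be computed in the same way. This yields the chains and operations, and Lemma~\ref{lem:steps} applies.
\end{proof}

\begin{lemma}
If $Q$ is a finite list of constant-free patterns, the conditions of Theorem~\ref{thm:criteria} are decidable in polynomial time.
\end{lemma}
\begin{proof}
We restrict the schema to the names in $Q$. Safety of a finite term can be tested in polynomial time, and hence so can $\cex$. Assume that it holds. There is one environment, so we write $\preceq$ for $\preceq_e$. Let $\mathcal S$ consist of all subpatterns of members of $Q$, and all patterns $R(\bot,\dots,\bot)$.

For a safe term $t$, we have $t\preceq t'$ if and only if $P[t']$ is unsafe for every decomposition $P[s]\in Q$ with $s\sqsubseteq t$. This follows by decomposing an occurrence at the hole, as in Lemma~\ref{lem:total}. Values can therefore be compared in polynomial time.

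Next, let $t$ be a term whose immediate subterms are safe. We claim that some $s\in\mathcal S$ with $s\sqsubseteq t$ has the same value as $t$. If $t$ is unsafe, take a member of $Q$ that occurs at its root. Otherwise take a $\preceq$-greatest $s\in\mathcal S$ with $s\sqsubseteq t$. If $C[t]$ is unsafe, then $C[s']$ is unsafe for some $s'\in\mathcal S$ with $s'\sqsubseteq t$, and thus $C[s]$ is unsafe. This proves the claim. In particular, $\mathcal S$ represents all elements of the chains.

It remains to find the steps without enumerating all shapes. Given a step with $k\leq2$ inputs, represent its values by members of $\mathcal S$. Apply the claim to the $k+1$ terms in the definition of the step, obtaining $s_0,\dots,s_k\in\mathcal S$. Delete from the fixed arguments everything that none of these patterns uses. By monotonicity under $\sqsubseteq$, all $k+1$ values are unchanged. The remaining shape and fixed arguments are determined by $s_0,\dots,s_k$ and the input slots. There are polynomially many such choices, each of polynomial size. We compute all steps from them and apply Lemma~\ref{lem:steps}.
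\end{proof}

\end{document}
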